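# Local Convergence of a Gauss-Newton Method for Strictly Complementary Semidefinite Programs, Independent of the Conditioning of the Jacobian

Claude

*Autonomous unpublished manuscript*

## Abstract

The full-step Gauss-Newton method for semidefinite programming, SDP, converges quadratically from infeasible points near a unique, strictly complementary optimum. The guaranteed neighborhood shrinks with the smallest singular value of the Jacobian. This value is hard to estimate, and it is zero when the optimum is not unique.

We remove this dependence by slightly tilting the linear constraints. Suppose that some optimal pair satisfies $X_*+Z_*\succeq\delta I$ for a given $\delta>0$. With exact least-squares solves, the tilted method converges to an optimum from every point within distance $c\delta$ of this pair, where $c$ is an absolute constant. It reduces the scaled optimality residuals below $\varepsilon$ in
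$$O\Big(\min\Big\{\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)},\ n^2\log\log(1/\varepsilon)\Big\}\Big)$$
solves, where $n$ is the order of the matrices and the implied constant is absolute. The final convergence is still quadratic. The radius is best possible up to a constant factor. Among dimension-free bounds, the first bound has optimal order for a class that includes Gauss-Newton and Levenberg-Marquardt steps.

## 1 Introduction

We study how close to an optimum of an SDP one must be in order to set the barrier parameter to zero and take full Gauss-Newton steps. Doan, Kruk and Wolkowicz [4, Theorem 1] give an answer in terms of the conditioning of the Jacobian. They note that the quantity involved is difficult to estimate, and they suggest a heuristic rule for the switch. We show that, under strict complementarity and after a small change to the iteration, only the smallest eigenvalue of $X_*+Z_*$ matters.

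### 1.1 Motivation and Central Problem

Consider the pair
$$\text{(PSDP)}\quad\min\{C\cdot X:\ \mathcal A(X)=b,\ X\succeq0\},\qquad \text{(DSDP)}\quad\max\{b^Ty:\ \mathcal A^*(y)+Z=C,\ Z\succeq0\},$$
where $\mathcal A:\mathcal S^n\to\mathbb R^m$ is onto. We write $w=(X,Z)\in\mathcal H:=\mathcal S^n\times\mathcal S^n$. The symbol $\|\cdot\|$ denotes the Frobenius norm of a matrix or of a pair, and $\|\cdot\|_2$ is the spectral norm. Put
$$\mathcal F:=\{w:\ \mathcal A(X)=b,\ C-Z\in\operatorname{range}\mathcal A^*\},\qquad d(w):=\operatorname{dist}(w,\mathcal F),\qquad R(w):=ZX .$$
The affine space $\mathcal F$ is parallel to $\mathcal V:=\operatorname{null}\mathcal A\times\operatorname{range}\mathcal A^*$, which has dimension $t(n)=n(n+1)/2$. We call $w$ *optimal* if $w\in\mathcal F$, $R(w)=0$ and $X,Z\succeq0$. The *gap* of an optimal pair $w_*$ is $\lambda_{\min}(X_*+Z_*)$. Strict complementarity means that the gap is positive.

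Let $\sigma$ be the smallest singular value of $R'(w_*)$ on $\mathcal V$. It is positive at a unique, strictly complementary optimum [10]. Applied to SDP, [4, Theorem 1] requires $\sigma>0$ and gives quadratic convergence in a ball of radius at most $\sigma$. For general zero-residual problems with a Lipschitz Jacobian, the optimal Gauss-Newton radius is proportional to $\sigma$ [6].

Several later or parallel results weaken the regularity assumptions.

- Levenberg-Marquardt and regularized semismooth Newton methods converge fast to nonisolated solutions under a local error bound [2, 7, 18]. Strict complementarity was recently shown to imply such a bound for SDP [3, 8].
- Other Newton-type methods replace strict complementarity by second-order conditions and constraint qualifications [1, 5, 17].
- Interior-point methods can converge superlinearly without nondegeneracy [9, 11].

In the first two groups, the neighborhood and the rate depend on an error bound or regularity constant, which takes the place of $1/\sigma$. In the third, the iterates must be positive definite and well centered, and the onset of the fast rate depends on the problem.

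Thus an *asymptotic* quadratic rate without uniqueness is to be expected. Our contribution, Theorem 1, is a radius that depends only on the gap, together with superlinear residual bounds that hold from the first iterations and contain no constant that depends on the problem. We do not know of an earlier result with these properties. The theorem strengthens [4, Theorem 1] for the SDP system $ZX=0$. It makes no claim about the general residual maps that are also allowed there.

The tilt is a symmetric variant of the proximal method of multipliers [14]. Tying the regularization to the residual is the idea of stabilized SQP [16], and tying it to the step length is as in [12]. Our weighted norms imitate the block sizes $1,\sqrt\mu,\mu$ that occur near the central path [11]. Rates of the form $k^{-\Theta(k)}$, obtained from a summable potential, are familiar for quasi-Newton methods [15].

### 1.2 Outline

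Sections 2.1 and 2.2 describe the method. In Section 2.3 we find norms in which the tilted Jacobian is uniformly well conditioned. The convergence theorem is in Section 2.4. Section 3 gives examples showing that the untilted method does not have this radius, and that our radius and dimension-free rate have the right order. We conclude in Section 4.

## 2 Tilted Gauss-Newton Method

### 2.1 Matrix-Free Formulation

For $h=(E,F)$, the Jacobian of $R$ is $J(w)h=ZE+FX$. This expression is bilinear and symmetric in $w$ and $h$. We have $\|J(w)h\|\le\|w\|\|h\|$ and $R(h)=\frac12J(h)h$, and
$$R(w+h)=R(w)+J(w)h+R(h),\qquad R(w)-R(u)=J\big(\tfrac{w+u}2\big)(w-u).\tag{2.1}$$

Let $h^\sharp:=(F,E)$. Then $\langle h,h^\sharp\rangle=2E\cdot F$, and this vanishes on $\mathcal V$. If $h=u+g$ with $u\in\mathcal V$ and $g\perp\mathcal V$, then $\langle h,h^\sharp\rangle=\langle2u+g,g^\sharp\rangle$. Hence
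$$E\cdot F\ge-\|h\|\operatorname{dist}(h,\mathcal V).\tag{2.2}$$

For $a\in\mathcal H$ and $0\le\eta\le\frac12$, define the *tilted* affine space and the corresponding Gauss-Newton step by
$$\mathcal F(a,\eta):=\{u:\ u-\eta(u-a)^\sharp\in\mathcal F\},\qquad \operatorname{GN}(w;a,\eta):=\operatorname*{argmin}_{u\in\mathcal F(a,\eta)}\|R(w)+J(w)(u-w)\| .$$
For $\eta=0$ this is the iteration of [4, Theorem 1]. The points of $\mathcal F(a,\eta)$ are
$$u=a+\frac{f+\eta f^\sharp}{1-\eta^2},\qquad a+f\in\mathcal F .$$
So the parametrization of $\mathcal F$ in [4] can be kept, and a product with the Jacobian needs no additional matrix multiplications. Every such $u$ satisfies $d(u)\le\eta\|u-a\|$.

Let $d_\eta(h):=\operatorname{dist}(h-\eta h^\sharp,\mathcal V)$. The space $\mathcal F(a,\eta)$ is parallel to $\mathcal V_\eta:=\{h:d_\eta(h)=0\}$, which has dimension $t(n)$. Applying (2.2) to $h-\eta h^\sharp$ gives $(1+\eta^2)E\cdot F-\eta\|h\|^2\ge-\frac32\|h\|d_\eta(h)$. Therefore
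$$E\cdot F\ge\tfrac45\eta\|h\|^2-\tfrac32\|h\|\,d_\eta(h).\tag{2.3}$$

The point in the next lemma is used only in the analysis.

**Lemma 1.** *Let $a\in\mathcal H$ and $0<\eta\le\frac12$. There is a pair $p=p(a,\eta)\in\mathcal F(a,\eta)$ of positive semidefinite matrices with $R(p)=0$. For every optimal $\bar w$,*
$$\|p-\bar w\|^2+\tfrac12\|p-a\|^2\le\|a-\bar w\|^2.\tag{2.4}$$

*Proof.* By (2.3), on $\mathcal V_\eta$ we have $\|E+F\|^2\ge\|h\|^2$ and $\|E-F\|^2\le(1-\frac85\eta)\|h\|^2$. Thus $(X,Z)\mapsto X+Z$ maps $\mathcal F(a,\eta)$ bijectively onto $\mathcal S^n$. Moreover, $X-Z=\phi(X+Z)$ on $\mathcal F(a,\eta)$ for a strict contraction $\phi$.

The map $D\mapsto|D|:=(D^2)^{1/2}$ is the reflection in the semidefinite cone, so it is nonexpansive. Hence $D=\phi(|D|)$ has a solution. We take $p=\frac12(|D|+D,\ |D|-D)$.

Let $e=p-\bar w$ and $g=p-a$. Both $p$ and $\bar w$ are complementary semidefinite pairs, so $\langle e,e^\sharp\rangle\le0$. Since $e-\eta g^\sharp\in\mathcal V$,
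$$0=\langle e,e^\sharp\rangle-2\eta\langle e,g\rangle+\eta^2\langle g,g^\sharp\rangle .$$
Thus $2\langle e,g\rangle\le\eta\|g\|^2$. Expanding $\|a-\bar w\|^2=\|e-g\|^2$ gives (2.4). □

### 2.2 Algorithm and Initialization

The input is a number $\delta>0$ and a point $w_0$, which need not be feasible or semidefinite. Put
$$\rho(w):=d(w)/\delta+\|R(w)\|/\delta^2 .$$

**Algorithm 1.** Set $\eta_0=\psi_0=\frac12$. For $k=0,1,\dots$, compute $w_k'=\operatorname{GN}(w_k;w_k,\eta_k)$ and do one of the following.

- *Short iteration*, if $\rho(w_k')\le\eta_k^{3/2}$. Set
$$w_{k+1}=w_k',\qquad \eta_{k+1}=\psi_{k+1}=100\,\rho(w_{k+1}).$$
Stop if $\rho(w_{k+1})=0$.
- *Long iteration*, otherwise. Set
$$w_{k+1}=\operatorname{GN}(w_k';w_k,\eta_k),\quad \theta_k=\frac{\|w_{k+1}-w_k\|}\delta+\psi_k,\quad \eta_{k+1}=\theta_k\eta_k,\quad \psi_{k+1}=\theta_k^2 .$$

Each iteration takes one or two full steps and has no line search. We put $\theta_k:=\eta_{k+1}/\eta_k$ for short iterations as well, so that there $\theta_k\le100\sqrt{\eta_k}$.

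### 2.3 Conditioning of the Tilted System

Fix an optimal $w_*$ with $X_*+Z_*\succeq\delta I$. Dividing $b$, $C$ and all points by $\delta$ does not change the algorithm, and neither does an orthogonal change of basis. In this section and in the proof of Theorem 1 we therefore assume
$$\delta=1,\qquad X_*=\begin{bmatrix}D_x&0\\0&0\end{bmatrix},\qquad Z_*=\begin{bmatrix}0&0\\0&D_z\end{bmatrix},$$
with diagonal $D_x,D_z\succeq I$. Either block may be empty. Let $\kappa:=\|X_*+Z_*\|_2$ and $J_*:=J(w_*)$. Then
$$J_*h=\begin{bmatrix}F_{11}D_x&0\\D_zE_{21}+F_{21}D_x&D_zE_{22}\end{bmatrix}.$$

For $h=(E,F)$, put $\hat E:=D_z^{1/2}E_{21}D_x^{-1/2}$ and $\hat F:=D_z^{-1/2}F_{21}D_x^{1/2}$, and define
$$\nu(h)^2:=\|F_{11}\|^2+\|E_{22}\|^2,\qquad\omega(h)^2:=\|\hat E\|^2+\|\hat F\|^2 .$$

Let $P$ be the orthogonal projection onto the range of $J_*$, a space of dimension $t(n)$. For any $n\times n$ matrix $S$ we have
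$$PS=\begin{bmatrix}GD_x&0\\S_{21}&D_zG'\end{bmatrix}$$
with unique symmetric $G,G'$. Define
$$\alpha(S)^2:=\|G\|^2+\|G'\|^2+\|S-PS\|^2,\qquad\beta(S):=\|D_z^{-1/2}S_{21}D_x^{-1/2}\| .$$
The seminorm $\alpha$ does not depend on $S_{21}$, and
$$\alpha(S)^2+\beta(S)^2\le\|S\|^2\le\kappa^2\big(\alpha(S)^2+\beta(S)^2\big).\tag{2.5}$$
We also have $\alpha(J_*h)=\nu(h)$ and $\beta(J_*h)=\|\hat E+\hat F\|$. Since $2\langle\hat E,\hat F\rangle=E\cdot F-E_{11}\cdot F_{11}-E_{22}\cdot F_{22}$, it follows that
$$\omega(h)^2+E\cdot F\le\beta(J_*h)^2+\nu(h)\|h\|.\tag{2.6}$$
This inequality replaces the assumption $\sigma>0$.

For $0<\eta\le\frac12$, define the norms
$$\|h\|_\eta^2:=\|h\|^2+\frac{\nu(h)^2}{\eta^2}+\frac{\omega(h)^2}\eta,\qquad|S|_\eta^2:=\frac{\alpha(S)^2}{\eta^2}+\frac{\beta(S)^2}\eta,$$
and the convex set $\mathcal B_\eta:=\{w:\|w-w_*\|_\eta\le\frac1{12}\}$. The definitions give
$$|PS|_\eta\le|S|_\eta\le\|S\|/\eta,\qquad\|S-PS\|\le\eta|S|_\eta.\tag{2.7}$$

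**Lemma 2.** *For all $g,h\in\mathcal H$,*
$$\alpha(J(g)h)\le\nu(g)\|h\|+\|g\|\nu(h)+\sqrt6\,\omega(g)\omega(h),\qquad\beta(J(g)h)\le\omega(g)\|h\|+\|g\|\omega(h).$$
*In particular, $|J(g)h|_\eta\le3\|g\|_\eta\|h\|_\eta$, and*
$$\alpha(R(h))\le\nu(h)\|h\|+\tfrac54\omega(h)^2,\qquad\beta(R(h))\le\omega(h)\|h\|.\tag{2.8}$$

*Proof.* Consider a product $FE$ of two symmetric matrices. Its scaled $(2,1)$ block is
$$\hat FD_x^{-1/2}E_{11}D_x^{-1/2}+D_z^{-1/2}F_{22}D_z^{-1/2}\hat E .$$
Thus $\beta(FE)\le\|\hat F\|\|E\|+\|F\|\|\hat E\|$.

In the other three blocks, the terms that contain $F_{11}$ or $E_{22}$ contribute at most $\|F_{11}\|\|E\|+\|F\|\|E_{22}\|$ to $\alpha$, by (2.5). The remaining terms are $F_{12}E_{21}$ and $F_{21}E_{12}$, in the two diagonal blocks.

We have $F_{12}E_{21}=D_x^{-1/2}TD_x^{1/2}$ with $T=\hat F^T\hat E$. Let $x_i\ge1$ be the diagonal entries of $D_x$. Projection onto the matrices $GD_x$ with $G$ symmetric gives
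$$G_{ij}=\frac{x_j^2T_{ij}+x_i^2T_{ji}}{(x_i^2+x_j^2)\sqrt{x_ix_j}} .$$
For $i<j$, the squared residual in positions $(i,j)$ and $(j,i)$ together is $x_ix_j(T_{ij}-T_{ji})^2/(x_i^2+x_j^2)$. These two positions therefore contribute at most $3(T_{ij}^2+T_{ji}^2)$ to $\alpha^2$. A diagonal position contributes at most $T_{ii}^2$. So the block contributes at most $3\|\hat F\|^2\|\hat E\|^2$.

The same calculation applies to $(F_{21}E_{12})^T=D_z^{-1/2}\hat E\hat F^TD_z^{1/2}$. Hence
$$\alpha(FE)\le\|F_{11}\|\|E\|+\|F\|\|E_{22}\|+\sqrt6\,\|\hat F\|\|\hat E\| .$$
Now add the bounds for the two products in $J(g)h$ and use the Cauchy-Schwarz inequality. This proves the first two claims. They imply $|J(g)h|_\eta\le\sqrt7\|g\|_\eta\|h\|_\eta$, and (2.8) follows by taking $g=h$. □

**Lemma 3.** *For all $h\in\mathcal H$ and $w\in\mathcal B_\eta$,*
$$\|h\|_\eta\le2|J_*h|_\eta+2d_\eta(h)/\eta,\tag{2.9}$$
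$$\|h\|_\eta\le4|PJ(w)h|_\eta+4d_\eta(h)/\eta,\qquad|J(w)h|_\eta\le2\|h\|_\eta.\tag{2.10}$$

*Proof.* Let $N=\nu(h)/\eta$, $B=\beta(J_*h)/\sqrt\eta$ and $D=d_\eta(h)/\eta$, so that $|J_*h|_\eta^2=N^2+B^2$. By (2.3) and (2.6),
$$\frac{\omega(h)^2}\eta+\tfrac45\|h\|^2\le B^2+(N+\tfrac32D)\|h\|\le B^2+\tfrac58(N+\tfrac32D)^2+\tfrac25\|h\|^2 .$$
Thus $\|h\|_\eta^2\le N^2+\frac52B^2+\frac{25}{16}(N+\frac32D)^2$. The triangle inequality gives
$$\|h\|_\eta\le\big(\tfrac{41}{16}N^2+\tfrac52B^2\big)^{1/2}+\tfrac{15}8D,$$
which implies (2.9).

By Lemma 2, $|J(w)h-J_*h|_\eta\le\frac14\|h\|_\eta$. We also have $J_*=PJ_*$ and $|J_*h|_\eta\le\sqrt2\|h\|_\eta$. Now (2.10) follows from (2.7) and (2.9). □

The algorithm minimizes the ordinary Frobenius norm. The next lemma shows that its step is nevertheless accurate in the weighted norm.

**Lemma 4.** *Let $w\in\mathcal B_\eta$ and $p=p(a,\eta)$. Then $w^+=\operatorname{GN}(w;a,\eta)$ is unique, and*
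$$\|w^+-p\|_\eta\le12\,|R(w-p)|_\eta\le18\,\|w-p\|_\eta^2 .$$

*Proof.* Let $Q=R(w-p)$. By (2.1), the least-squares residual at $u=p+g$, with $g\in\mathcal V_\eta$, is
$$R(w)+J(w)(u-w)=J(w)g-Q.\tag{2.11}$$
By (2.10), $PJ(w)$ is injective on $\mathcal V_\eta$, so the minimizer is unique. Since the dimensions agree, $PJ(w)$ maps $\mathcal V_\eta$ onto the range of $J_*$.

Choose $g\in\mathcal V_\eta$ with $PJ(w)g=PQ$. Then $\|g\|_\eta\le4|Q|_\eta$ and
$$J(w)g-Q=(I-P)\big(J(w-w_*)g-Q\big).$$
By Lemma 2 and (2.7), this matrix has Frobenius norm at most $2\eta|Q|_\eta$. The residual at the minimizer is no larger, so its $|\cdot|_\eta$ norm is at most $2|Q|_\eta$. Hence $|J(w)(w^+-p)|_\eta\le3|Q|_\eta$. Apply (2.10) and then Lemma 2. □

The identity (2.11) holds for every $w$. Comparing the minimizer with $g=0$ and using (2.1), we obtain, for $w'=\operatorname{GN}(w;w,\eta)$ and $p=p(w,\eta)$,
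$$\rho(w')\le\eta\|w'-w\|+\tfrac12\|w-p\|^2+\tfrac12\|w'-w\|^2.\tag{2.12}$$

We measure the violation of the optimality conditions, for general $\delta$, by
$$\operatorname{err}(w):=\frac1\delta\max\Big\{d(w),\ -\lambda_{\min}(X),\ -\lambda_{\min}(Z),\ \frac{\|ZX\|}{\|X_*+Z_*\|_2}\Big\}.$$
With $\delta=1$ and $0<\eta\le\frac12$, we call $(w,\eta)$ *admissible* if
$$\|w-w_*\|\le10^{-4},\qquad d(w)\le\eta,\qquad|R(w)|_\eta\le\tfrac1{100}.$$

**Lemma 5.** *Let $(w,\eta)$ be admissible, $p=p(w,\eta)$, $s=\|w-p\|$ and $\gamma=\beta(R(w))/\sqrt\eta$. Then:*

1. *$\|w-w_*\|_\eta\le\frac1{40}$ and $\|p-w_*\|_\eta\le\frac1{40}$;*
2. *$\operatorname{err}(w)\le\sqrt\eta$;*
3. *$\|\operatorname{GN}(w;w,\eta)-p\|_\eta\le31(s+\gamma^2)$.*

*Proof.* To prove 1, let $e=w-w_*=(E,F)$, $N=\nu(e)/\eta$ and $W=\omega(e)/\sqrt\eta$. We have $J_*e=R(w)-R(e)$. From (2.2), (2.6) and (2.8),
$$N\le10^{-2}+10^{-4}N+\tfrac54W^2,\qquad W^2\le(10^{-2}+10^{-4}W)^2+10^{-4}(N+1).$$
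The first inequality gives $N\le0.011+1.3W^2$. The second then gives $W^2\le4\cdot10^{-4}$. So $N\le0.012$ and $\|e\|_\eta\le\frac1{40}$.

By (2.4), $\|p-w_*\|\le10^{-4}$ and $s\le2\cdot10^{-4}$. Also $d(p)\le\eta s$. Thus $(p,\eta)$ is admissible, and the same bound holds for $p$.

To prove 2, note that (2.5) gives $\|R(w)\|\le\kappa\sqrt\eta$. Next, $X_{11}\succeq\frac12D_x$, so the Schur complement of $X_{11}$ in $X$ satisfies
$$E_{22}-E_{21}X_{11}^{-1}E_{12}\succeq-\big(\nu(e)+2\omega(e)^2\big)I\succeq-\eta I .$$
Hence $X\succeq-\eta I$. In the same way, $Z\succeq-\eta I$.

To prove 3, let $h=w-p$ and $g=\frac12(w+p)-w_*$, and now put $W=\omega(h)/\sqrt\eta$. We have $J_*h=R(w)-J(g)h$, and
$$\|h\|_\eta\le\tfrac1{20},\qquad\|g\|\le10^{-4},\qquad\omega(g)\le\tfrac{\sqrt\eta}{40},\qquad\operatorname{dist}(h,\mathcal V)\le\eta(1+s).$$
By (2.2), (2.6) and Lemma 2,
$$W^2\le\big(\gamma+\tfrac s{40}+10^{-4}W\big)^2+s\big(\tfrac1{20}+1+s\big).$$
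This gives $W^2\le2.01\gamma^2+1.06s$. By (2.8) and $W\le\frac1{20}$,
$$|R(h)|_\eta\le\tfrac s{10}+\tfrac54W^2\le2.52\gamma^2+1.43s .$$
The claim follows from Lemma 4. □

### 2.4 Local Convergence

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $w_*$ be an optimal pair with $X_*+Z_*\succeq\delta I$, $\delta>0$, and let $\|w_0-w_*\|\le c\delta$. Then every least-squares problem in Algorithm 1 has a unique solution. The algorithm stops at, or converges to, a strictly complementary optimal pair $w_\infty$. For every $k\ge1$ for which $w_{k+1}$ is computed,*
$$\operatorname{err}(w_{k+1})\le\min\Big\{k^{-k/4},\ 2\exp\big(-\tfrac12e^{k/(36n^2)}\big)\Big\}.\tag{2.13}$$
*If the algorithm does not stop, then all but finitely many iterations are short, and*
$$\|w_{k+1}-w_\infty\|=O(\|w_k-w_\infty\|^2).\tag{2.14}$$
*The number of long iterations and the constant in (2.14) may depend on the problem and on $w_0$.*

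*Proof.* We use the normalization of Section 2.3. The letter $K$ denotes absolute constants. Let $\varepsilon_0\le10^{-4}$ be a positive absolute constant, small enough for the finitely many inequalities below that require it. No $K$ depends on $\varepsilon_0$. Set $c=10^{-4}\varepsilon_0^4$, and write
$$p_k=p(w_k,\eta_k),\qquad s_k=\|w_k-p_k\|,\qquad r_k=\|w_{k+1}-p_k\|_{\eta_k}.$$

We use the following observation:
$$w\in\mathcal F,\quad R(w)=0,\quad\|w-w_*\|\le\tfrac12\quad\Longrightarrow\quad w\text{ is optimal and strictly complementary}.\tag{2.15}$$
Indeed, $X$ and $Z$ are then simultaneously diagonalizable, with $ZX=0$ and $X+Z\succ0$. So both are positive semidefinite.

**Step 1: the first iteration.** For $h\in\mathcal V_{1/2}$, (2.7) and (2.9) give $\|h\|\le4\|J_*h\|$. Hence $\|h\|\le8\|J(w_0)h\|$, and $w_0'$ is unique.

By (2.11), $J(w_0)(w_0'-p_0)$ is an orthogonal projection of $R(w_0-p_0)$. By (2.4), $s_0^2\le2c^2$ and $\|p_0-w_*\|\le c$. Thus $\|w_0'-p_0\|\le8c^2$, and $w_0'$ is within $2c$ of both $w_0$ and $w_*$. Now (2.12) gives $\rho(w_0')\le2c$. So this iteration is short, and $\eta_1=\psi_1\le200c$.

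**Step 2: induction.** Let $\Phi_k:=\|w_k-w_*\|^2+\psi_k^2$. We claim that for $k\ge1$, as long as the algorithm has not stopped,
$$(w_k,\eta_k)\text{ is admissible},\quad\psi_k>0,\quad\beta(R(w_k))^2\le\psi_k\eta_k,\quad\eta_k\le4^{-k-1}\varepsilon_0^4,\tag{2.16}$$
$$\Phi_k+\frac1{16}\sum_{j=1}^{k-1}\theta_j^2\le(1-2^{-k})\varepsilon_0^2.\tag{2.17}$$

After any short iteration that does not stop the algorithm, the choice $\eta_{k+1}=\psi_{k+1}=100\rho(w_{k+1})$, together with (2.5) and (2.7), gives
$$d(w_{k+1})\le\eta_{k+1},\qquad|R(w_{k+1})|_{\eta_{k+1}}\le\tfrac1{100},\qquad\beta(R(w_{k+1}))^2\le\psi_{k+1}\eta_{k+1}.\tag{2.18}$$
So Step 1 proves the claim for $k=1$.

Assume the claim for some $k\ge1$, and put $\chi:=s_k+\psi_k$. By (2.4) and (2.17), $\chi\le3\varepsilon_0$. Lemma 5 gives $\|w_k'-p_k\|_{\eta_k}\le31\chi$. Hence $w_k$, $w_k'$ and $p_k$ all lie in $\mathcal B_{\eta_k}$, and the steps are unique by Lemma 4. In both cases below we will have $r_k\le\varepsilon_0$, and then (2.4) gives
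$$\|w_{k+1}-w_*\|^2\le\|w_k-w_*\|^2-\tfrac12s_k^2+3\varepsilon_0r_k.\tag{2.19}$$

*Suppose that the iteration is short.* By (2.1), and by (2.10) at the midpoint of $w_k'$ and $p_k$,
$$r_k\le4|R(w_k')|_{\eta_k}\le4\sqrt{\eta_k}.$$
Also $\theta_k\le100\sqrt{\eta_k}\le\frac14$ and $\psi_{k+1}\le\eta_k$. Thus (2.19) yields
$$\Phi_{k+1}+\tfrac1{16}\theta_k^2\le\Phi_k+12\varepsilon_0\sqrt{\eta_k}+\eta_k^2+625\eta_k\le\Phi_k+\sqrt{\eta_k}.$$

*Suppose that the iteration is long.* Lemma 4 gives $r_k\le18(31\chi)^2$, so $w_{k+1}\in\mathcal B_{\eta_k}$. Since $|\theta_k-\chi|\le r_k$, we get
$$\tfrac12\chi\le\theta_k\le2\chi\le6\varepsilon_0,\qquad r_k\le K\theta_k^2.\tag{2.20}$$
We have $d(w_{k+1})\le\eta_k\|w_{k+1}-w_k\|\le\eta_{k+1}$. By (2.1) and (2.10), $|R(w_{k+1})|_{\eta_k}\le2r_k$. Therefore
$$|R(w_{k+1})|_{\eta_{k+1}}\le\frac{2r_k}{\theta_k}\le K\theta_k,\qquad\beta(R(w_{k+1}))^2\le4r_k^2\eta_k\le K\theta_k^3\eta_{k+1}.\tag{2.21}$$
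For small $\varepsilon_0$, this proves (2.18) for long iterations too. Since $\frac12s_k^2+\psi_k^2\ge\frac13\chi^2$, (2.19) and (2.20) give
$$\Phi_{k+1}\le\Phi_k-\tfrac13\chi^2+3\varepsilon_0r_k+\theta_k^4\le\Phi_k-\tfrac14\chi^2\le\Phi_k-\tfrac1{16}\theta_k^2 .$$

In both cases $\theta_k\le\frac14$, and we have $\sqrt{\eta_k}\le2^{-k-1}\varepsilon_0^2$. This proves (2.17) and (2.16) for $k+1$, unless the algorithm stops.

If it stops, here or in Step 1, then the last point is optimal by (2.15), and its error is zero. From now on we consider only iterations that do not stop.

**Step 3: the dimension-free bound.** By (2.17) and the arithmetic-geometric mean inequality,
$$\eta_{k+1}=\eta_1\prod_{j=1}^k\theta_j\le\Big(\frac{16\varepsilon_0^2}k\Big)^{k/2}\le k^{-k/2}.$$
Item 2 of Lemma 5 gives the first bound in (2.13).

**Step 4: the doubly exponential bound.** We show that progress can be slow only when $\eta_k$ is near one of at most $3n^2$ values. For $\eta>0$, consider the quadratic form on $\mathcal H$ given by
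$$q_\eta(h):=\frac{\nu(h)^2+\operatorname{dist}(h,\mathcal V)^2}{\eta^2}+\frac{\omega(h)^2}\eta .$$
For $\eta'\le\eta$ we have $(\eta/\eta')q_\eta\le q_{\eta'}\le(\eta/\eta')^2q_\eta$. By the Courant-Fischer theorem, each ordered eigenvalue satisfies the same inequalities. So each eigenvalue is either zero for all $\eta$, or it equals one at exactly one value $\eta=\xi$. In the second case it is at least $\xi/\eta$ for $\eta\le\xi$, and at most $\xi/\eta$ for $\eta\ge\xi$.

Let $\Xi$ consist of these values $\xi$ and the number $1$. Then $|\Xi|\le n(n+1)+1\le3n^2$. Put
$$\Gamma_k:=\min_{\xi\in\Xi}\max\{\xi/\eta_k,\ \eta_k/\xi\},\qquad\text{so that}\quad1\le\Gamma_k\le1/\eta_k .$$
Every eigenvalue of $q:=q_{\eta_k}$ is at least $\Gamma_k$ or at most $1/\Gamma_k$. Split $w_k-w_*=e_1+e_2$ along the corresponding orthogonal eigenspaces. By admissibility and Lemma 5, $q(w_k-w_*)\le2$. Hence
$$\|e_1\|^2\le2/\Gamma_k,\qquad\|e_2\|\le\varepsilon_0,\qquad q(e_2)\le\varepsilon_0^2/\Gamma_k .$$

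It follows that $u:=w_*+e_2$ lies in $\mathcal B_{\eta_k}$. Since $R(u)=J_*e_2+R(e_2)$, (2.8) gives $|R(u)|_{\eta_k}\le Kq(e_2)^{1/2}$. Since $p_k\in\mathcal F(w_k,\eta_k)$,
$$d_{\eta_k}(p_k-u)=d\big(u-\eta_k(u-w_k)^\sharp\big)\le\eta_k\big(q(e_2)^{1/2}+\|e_1\|\big).$$
Apply (2.10) to $p_k-u$ at the midpoint of $p_k$ and $u$. We obtain
$$s_k\le\|e_1\|+\|p_k-u\|\le K\Gamma_k^{-1/2}.\tag{2.22}$$

We now show by induction that $\theta_k\le\Gamma_k^{-1/4}$ for $k\ge1$. There are four cases.

1. Iteration $k$ is short. Then $\theta_k\le100\sqrt{\eta_k}\le\eta_k^{1/4}\le\Gamma_k^{-1/4}$.
2. It is long and $s_k\ge\psi_k$. Then (2.20), (2.22) and $s_k\le2\varepsilon_0$ give $\theta_k\le4s_k\le K\sqrt{\varepsilon_0}\,\Gamma_k^{-1/4}\le\Gamma_k^{-1/4}$.
3. It is long, $s_k<\psi_k$, and iteration $k-1$ is short. Then $\theta_k\le4\psi_k=4\eta_k\le\Gamma_k^{-1/4}$.
4. It is long, $s_k<\psi_k$, and iteration $k-1$ is long. Then $k\ge2$, and the induction hypothesis gives $\Gamma_k\le\Gamma_{k-1}/\theta_{k-1}\le\theta_{k-1}^{-5}$. Hence $\theta_k\le4\theta_{k-1}^2\le\theta_{k-1}^{5/4}\le\Gamma_k^{-1/4}$.

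Let $L_k=\log(1/\eta_k)$ and $f(x)=1+\min_{\xi\in\Xi}|x+\log\xi|$. Then $f(L_k)=1+\log\Gamma_k$, so
$$L_{k+1}-L_k\ge\max\{1,\tfrac14\log\Gamma_k\}\ge\tfrac15f(L_k).$$
Since $f$ is 1-Lipschitz, the integral of $1/f$ over $[L_k,L_{k+1}]$ is at least $\log\frac65\ge\frac16$. Summing over the iterations gives
$$\frac k6\le\sum_{\xi\in\Xi}\int_0^{L_{k+1}}\frac{dx}{1+|x+\log\xi|}\le6n^2\log(1+L_{k+1}).$$
Thus $L_{k+1}\ge e^{k/(36n^2)}-1$. Item 2 of Lemma 5 gives the second bound in (2.13).

**Step 5: convergence of the iterates.** Suppose that the algorithm does not stop. From here on, the constants in $O(\cdot)$ may depend on the problem and on $w_0$.

For large $k$ we have $\Gamma_k=(\min\Xi)/\eta_k$, so (2.22) gives $s_k=O(\sqrt{\eta_k})$. After a short iteration, $\psi_{k+1}\le\sqrt{\eta_{k+1}}$. After a long one, (2.20) gives
$$\frac{\psi_{k+1}}{\sqrt{\eta_{k+1}}}=\frac{\theta_k^{3/2}}{\sqrt{\eta_k}}\le\frac12\cdot\frac{s_k+\psi_k}{\sqrt{\eta_k}} .$$
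Hence $\psi_k=O(\sqrt{\eta_k})$. The same bound then holds for $\theta_k$, for $r_k$, and for $\|w_{k+1}-w_k\|\le s_k+r_k$. By (2.16), the iterates converge to a feasible zero $w_\infty$ of $R$. By (2.15) and (2.17), it is optimal and strictly complementary.

After a long iteration, $\theta_k^3=O(\theta_k\eta_k)=O(\eta_{k+1})$. So (2.21) gives $\beta(R(w_{k+1}))=O(\eta_{k+1})$. Together with (2.5), (2.18) and the rule for short iterations, this shows
$$\rho(w_k)=O(\eta_k).\tag{2.23}$$

**Step 6: the quadratic rate.** We need a local error bound of the kind proved in [3, 8]. We derive it for our residual.

Let $\mathcal N=\mathcal V\cap\operatorname{null}J(w_\infty)$. The derivation of (2.6) needs only $D_x,D_z\succ0$, so it applies with $w_\infty$ in place of $w_*$. With $\nu$ and $\omega$ defined at $w_\infty$, it shows that $\nu(h)=\omega(h)=0$ for $h\in\mathcal N$. Then only the blocks $E_{11}$ and $F_{22}$ can be nonzero, so $R(h)=0$. By (2.1) and (2.15), all points of $w_\infty+\mathcal N$ near $w_\infty$ are optimal.

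Let $u_k$ be the projection of $w_k$ onto $w_\infty+\mathcal N$, and let $h_k=w_k-u_k$. Since $h_k\perp\mathcal N$,
$$\|h_k\|=O\big(d(w_k)+\|J(w_\infty)h_k\|\big).$$
By (2.1), $J(w_\infty)h_k=R(w_k)+o(\|h_k\|)$. Thus $\|h_k\|=O(\rho(w_k))$, and (2.4) with $\bar w=u_k$ gives $s_k=O(\rho(w_k))$.

By Lemma 4, (2.7) and (2.23),
$$\|w_k'-w_k\|\le s_k+6s_k^2/\eta_k=O(\rho(w_k)).$$
Now (2.12) gives $\rho(w_k')=O(\eta_k\rho(w_k))=O(\eta_k^2)$. So all late iterations are short. Then $\eta_k=100\rho(w_k)$, and therefore $\rho(w_{k+1})=O(\rho(w_k)^2)$. Finally,
$$\|w_{k+1}-w_\infty\|\le\sum_{j>k}\|w_{j+1}-w_j\|=O(\rho(w_{k+1}))=O(\rho(w_k)^2)=O(\|w_k-w_\infty\|^2).\qquad\square$$

The parameter $\delta$ can be read from the starting point. If $w_*$ has gap $\delta_*>0$ and $\|w_0-w_*\|\le c\delta_*/4$, then $\delta:=\frac12\lambda_{\min}(X_0+Z_0)$ lies in $[\delta_*/4,\delta_*]$. So Theorem 1 applies with this choice.

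We can now compare the radii. In the notation of [4], the radius there is at most $\lambda/(\tau^2\alpha)$, where $\lambda\le\tau^2\sigma^2$ and $\alpha\ge\sigma$. It is therefore at most our $\sigma$.

In turn, $\sigma\le\delta_*$. Indeed, if $\sigma>0$, then $J_*$ maps $\mathcal V$ onto the whole range of $J_*$. This range contains $vv^T$, where $v$ is a common unit eigenvector of $X_*$ and $Z_*$ that attains the gap. The adjoint of $J_*$ maps $vv^T$ to a pair of norm $\delta_*$.

So, up to the factor $c$, the new radius is never smaller. The next section shows that it can be larger by an arbitrary factor, even when $\sigma>0$.

## 3 Worst-Case Problems

### 3.1 The Radius of Convergence

**Proposition 1.** *For every $0<\tau\le1$ there is an SDP with $n=2$, whose unique optimal pair $w_*$ has gap $1$ and $\sigma>0$, with the following properties.*

1. *A nonoptimal point $\hat w\in\mathcal F$ with $R(\hat w)=0$ lies within distance $2$ of $w_*$.*
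2. *From a point at distance $\sqrt3\tau$ from $w_*$, the untilted Gauss-Newton iteration reaches $\hat w$ in one step.*

*Proof.* Take the single constraint $\tau X_{11}+X_{22}=\tau$ and $C=\operatorname{Diag}(0,1)$. The points of $\mathcal F$ are
$$X=\begin{bmatrix}1+v&x\\x&-\tau v\end{bmatrix},\qquad Z=\operatorname{Diag}(\tau y,\,1+y).$$
The unique optimum is $v=x=y=0$. The Jacobian there has the entries $\tau y$, $x$ and $-\tau v$, so $\sigma>0$.

At $w_0=(\operatorname{Diag}(1+\tau,\tau),\operatorname{Diag}(-\tau,1))$, the linearized residual is
$$\begin{bmatrix}\tau\big((1+\tau)(1+y)-(1+v)\big)&-\tau x\\x&\tau(y-v)\end{bmatrix}.$$
It vanishes only at $x=0$, $v=y=-1$. This is the point $\hat w=(\operatorname{Diag}(0,\tau),\operatorname{Diag}(-\tau,0))$, which has the stated properties. □

By item 2, no radius that depends only on the gap is valid for the iteration of [4], so some modification is necessary. By item 1, no method that stops at feasible zeros of $R$ can have a radius of twice the gap.

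### 3.2 The Number of Least-Squares Solves

We say that a method is of *Gauss-Newton type* if it starts at $w_0$ and obtains each new point by solving
$$\min_{u\in\mathcal F(a,\eta)}\ \|R(w)+J(w)(u-w)\|^2+\zeta\|u-w\|^2.\tag{3.1}$$
Here $w$ and $a$ are any points in the affine hull of the earlier points, and $\eta\in[0,\frac12]$ and $\zeta\ge0$ are arbitrary. If there are several minimizers, the one nearest to $w$ is taken. The output is any point in the affine hull of $w_0$ and the computed points.

This class includes the iteration of [4, Theorem 1], its Levenberg-Marquardt and line search versions, and Algorithm 1. The proof below combines a Khachiyan-type chain of squarings with the one-coordinate-per-step argument used in lower bounds for first-order methods [13].

**Theorem 2.** *Let $k\ge1$ and $0<c\le1$. There is an SDP of order $n=2k+2$, an optimal pair with $I\preceq X_*+Z_*\preceq2I$, and a point $w_0$ with $\|w_0-w_*\|\le c$, such that the following holds with $\delta=1$. After $k$ solves, the output $w$ of any method of Gauss-Newton type satisfies*
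$$\operatorname{err}(w)\ge\Big(\frac{c^2}{16\sqrt{k+1}}\Big)^{k+1}.$$

*Proof.* Let $\ell=k+1$ and $\vartheta=c/(4\ell^{1/4})\le\frac14$. The linear constraints say that $X$ is block diagonal with blocks $\begin{bmatrix}a_j&x_j\\x_j&v_j\end{bmatrix}$, $j=1,\dots,\ell$, and that
$$a_j=1\quad(1\le j\le\ell),\qquad x_1=\vartheta,\qquad v_j=\vartheta^{j-1}x_{j+1}\quad(1\le j<\ell).$$
Let $C$ be block diagonal with blocks $\operatorname{Diag}(0,1)$. Let $Z_0=C$ and $X_0=I-C$.

*The optimum.* Put $z_\ell=1$ and $z_j=1+2\vartheta^2z_{j+1}$ for $j<\ell$. Then $1\le z_j\le\frac87$ and $z_j-1\le3\vartheta^2$. Let $X_*$ and $Z_*$ be block diagonal with blocks
$$\begin{bmatrix}1&\vartheta^j\\\vartheta^j&\vartheta^{2j}\end{bmatrix}\qquad\text{and}\qquad z_j\begin{bmatrix}\vartheta^{2j}&-\vartheta^j\\-\vartheta^j&1\end{bmatrix}.$$
These matrices are positive semidefinite, $Z_*X_*=0$, and $X_*$ is feasible. The equations $z_\ell=1$ and $\vartheta^{j-1}(z_j-1)=2\vartheta^{j+1}z_{j+1}$ say that $Z_*-C\perp\operatorname{null}\mathcal A$. So $w_*$ is optimal.

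The eigenvalues of $X_*+Z_*$ are $1+\vartheta^{2j}$ and $z_j(1+\vartheta^{2j})$, and they lie in $[1,2]$. Summing over the blocks gives
$$\|w_0-w_*\|^2\le6\vartheta^2+9\ell\vartheta^4\le c^2 .$$

*Each solve advances by one block.* Partition the matrix positions as follows.

- $I_0$ is the off-diagonal of block 1.
- For $1\le j<\ell$, $I_j$ is the diagonal of block $j$ together with the off-diagonal of block $j+1$.
- $I_\ell$ consists of all remaining positions.

Each constraint involves only one set $I_j$. Let $\mathcal W_i$ be the affine space of pairs that agree with $w_0$ on $I_i\cup\dots\cup I_\ell$. These spaces increase with $i$, and $w_0\in\mathcal W_0$.

Suppose that $w,a\in\mathcal W_i$ with $i<k$. Let $I'=I_0\cup\dots\cup I_i$, and let $I''$ be its complement. The matrices in $w$ are block diagonal, and their blocks $i+1,\dots,\ell$ are the diagonal matrices from $w_0$. Hence $R(w)$ is supported on $I'$. Also, $J(w)$ maps pairs supported on $I'$ to matrices supported on $I'$, and likewise for $I''$. The set $\mathcal F(a,\eta)$ is a product with respect to the same splitting.

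Thus (3.1) separates into two problems. The point $w_0$ violates only the constraint in $I_0$. So, in the problem on $I''$, leaving $w$ unchanged is feasible and has value zero. The new point therefore lies in $\mathcal W_{i+1}$. After $k$ solves the output lies in $\mathcal W_{\ell-1}$, and it has $x_\ell=0$.

*A point with $x_\ell=0$ is inaccurate.* Let $e$ be its error. There is a matrix $\bar X$ that satisfies the linear constraints and has $\|\bar X-X\|\le e$. Then $\bar X\succeq-2eI$ and $\bar x_\ell\le e$.

Put $y_j=1-\bar x_j/\vartheta^j$, so that $y_1=0$. Evaluating block $j<\ell$ of $\bar X$ at the vector $(\vartheta^j,-1)$ gives
$$\vartheta^{2j}(2y_j-y_{j+1})\ge-4e .$$
Since $\vartheta\le\frac14$, induction yields $y_j\le\frac12e\vartheta^{-2j}$. On the other hand,
$$y_\ell\ge1-e\vartheta^{-\ell}\ge1-\tfrac12e\vartheta^{-2\ell}.$$
Hence $e\ge\vartheta^{2\ell}$, which is the claim. □

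## 4 Concluding Remarks

Consider all SDPs, of all orders, started within distance $c\delta$ of an optimum with gap at least $\delta$. By Theorems 1 and 2, the worst-case number of solves that a method of Gauss-Newton type needs to reach $\operatorname{err}\le\varepsilon$ is
$$\Theta\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big).$$
In particular, no such method has a quadratic rate that is uniform in both the conditioning and the dimension. For each fixed $n$, (2.13) gives a uniform doubly exponential rate.

The uniform bounds concern the optimality residuals, not the distance to the optimal set. The analysis assumes exact least-squares solves and does not bound the work of an iterative solver. Finally, the value of $c$ that our proof produces is far too small to use as a numerical threshold, and finding a realistic value remains open.
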